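# Tight Bounds for the Recursive Decoding of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons a recursively applied network needs in order to decode all binary trees of height at most $T$. The order is $\sqrt{2^T/T}$ for every piecewise polynomial activation function which is not affine, and for the ReLU the minimum is $(4+o(1))\sqrt{2^T/T}$. At bounded depth the order is $2^T/T^2$, or $2^T/T$ if the activation is a polynomial. The first two orders are also attained by the standard sigmoid, for which we prove their optimality under conditions on the weights, the codes and the margin.

## 1. Introduction

Architectures such as the RAAM [13] and the LRAAM [14] represent a tree by a real vector. One feedforward network turns this vector into the root label and vectors for the subtrees, and is then applied to these in turn. Hammer [4, Theorem 5], see also [5], proved that $2^{\Omega(T)}$ neurons are needed to obtain all binary trees of height at most $T$. Her proof gives $\Omega((2^T/T)^{1/3})$ for piecewise polynomial activations and $\Omega((2^T/T^2)^{1/4})$ for the sigmoid. Later work on tree autoencoders quotes this limitation [12], but the true rate seems to have remained open.

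Known methods narrow the gap. If only the code is counted as a parameter in Hammer's reduction, the VC bounds of [1,3] give $\Omega(\sqrt{2^T/T})$ in the piecewise polynomial case. Analog circuits for table lookup [9,15] can be turned into decoders of size $O(2^{T/2})$. Related questions of approximation theory are treated in [17], for a fixed network with a latent vector, and in [6], for a fixed recurrence.

Here we close the gap with decoders which spread each lookup over many levels of the tree. For the ReLU, a refined construction and a count which exploits the common prefixes of paths agree even in the leading constant. The construction extends to trees of any height with a given number of nodes. We then determine the cost of restricting the depth, and finally consider the sigmoid. For the sigmoid we raise the exponent from $T/4$ to the optimal $T/2$ unless the weights or the inverse margin are triply exponential in $T$. We do not obtain this improvement without such a condition.

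Several tools are borrowed. Storing bits in the orbit of a real number comes from [10], and extracting several digits per layer from [1]. Our sign counts adapt [2,3]. Cutting a tree into small pieces which are handled by table lookup is familiar from succinct data structures [7], and piecewise Taylor approximation of the sigmoid is used, for example, in [11].

## 2. Definition of the decoders

Trees are binary with labels in $\{0,1\}$, and the empty tree has height $0$. Positions are words over $\{1,2\}$, the root being the empty word $\varnothing$. Let $V_T$ be the set of the $2^T-1$ words of length less than $T$. Logarithms are binary, and $T$ is assumed large.

A **network** with activation $\sigma$ has $U$ hidden units, each of which applies $\sigma$ to an affine function of the inputs and earlier units. Its outputs are affine functions of the inputs and units. Its **size** $N$ counts units and outputs, and its **depth** is the largest number of units on a path. Outputs which apply $\sigma$ can be regarded as further units, so our lower bounds cover them up to constant factors.

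We call $\sigma$ **piecewise polynomial** if $\mathbb R$ is partitioned into $q$ intervals of positive length on each of which $\sigma$ is a polynomial of degree at most $d$, where $d\ge1$. The ReLU is $x_+=\max(x,0)$, and the sigmoid is $\mathrm{sgd}(x)=1/(1+e^{-x})$.

**Definition 1** *A **decoder** consists of a network $(\mathrm{dec}_0,\mathrm{dec}_1,\mathrm{dec}_2):\mathbb R^m\to\mathbb R\times\mathbb R^m\times\mathbb R^m$ and a final set $F\subset\mathbb R^m$. For $z\in\mathbb R^m$ put*
$$z(\varnothing)=z,\qquad z(vi)=\mathrm{dec}_i(z(v)).$$
*The vector $z$ is a **code** for a tree if $z(v)\in F$ at the positions of its empty subtrees, while at each node $z(v)\notin F$ and $\mathrm{dec}_0(z(v))-1/2$ is positive for the label $1$ and negative for the label $0$. The code has **margin** $\gamma$ if these differences have modulus at least $\gamma$.*

This is the dynamics of [4], and $N=U+2m+1$. Let $N_\sigma(T)$ be the least size of a decoder with codes for all trees of height at most $T$. Let $N_\sigma(T,L)$ be the same minimum at depth at most $L$. Weights, codes and $F$ are unrestricted. Implied constants may depend on $\sigma$.

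Put $I_b=[b-1/8,b+1/8]$ for $b\in\{0,1\}$. A network of the above format is a **reader** for $V_T$ if for every table $f:V_T\to\{0,1\}$ some $z$ satisfies $\mathrm{dec}_0(z(v))\in I_{f(v)}$ for all $v\in V_T$.

Three readers side by side yield a decoder. Their tables give the label of $v$ and tell whether $v1$ and $v2$ are nodes. The map $\mathrm{dec}_i$ writes the answer for $vi$ into one additional coordinate, and $F$ is the half-space where this coordinate is less than $1/2$. The depth is unchanged and the margin is $3/8$. Upper bounds up to constant factors therefore need only be proved for readers.

For lower bounds we use Warren's theorem [16] in the form of [3]: $P\ge m$ real polynomials of degree at most $D\ge1$ in $m$ variables take at most $(8eDP/m)^m$ sign vectors in $\{-,0,+\}^P$. By padding, for every $P\ge1$ the number of sign vectors is at most
$$(8eDP)^m.\tag{1}$$

## 3. Decoding with piecewise polynomial networks

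We first allow any depth. The number $n_T$ of trees of height at most $T$ satisfies $n_0=1$ and $n_{T+1}=1+2n_T^2$. Thus $\log(2n_{T+1})-2\log(2n_T)\in[0,1]$, and the limit $\kappa=\lim 2^{-T}\log n_T=1.312\ldots$ exists.

**Theorem 2** *(a) If $\sigma$ is piecewise polynomial and not affine, then*
$$N_\sigma(T)=\Theta\big(\sqrt{2^T/T}\big).$$
*(b) For the ReLU, $N_\sigma(T)=(4+o(1))\sqrt{2^T/T}$. If $F$ has to be a half-space, the minimum is $(4\sqrt\kappa+o(1))\sqrt{2^T/T}$.*

The proof uses three lemmas. The first shows that the top $\log m$ levels contribute little to the capacity of a decoder.

**Lemma 3** *Let $\sigma$ be piecewise polynomial, let $m\le2^T$, and let $\psi_1,\psi_2,\psi_3$ be affine functions of the inputs and units of a decoder. As $z$ varies, the number $\Pi$ of sign vectors of $(\psi_j(z(v)))_{j\le3,\,v\in V_T}$ satisfies*
$$\log\Pi\le mU\big((T-\log m+2)\log q+T\log d\big)+m\big(T+\log(8e(qU+3))\big).$$

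**Proof:** Let $h=\lfloor\log m\rfloor$. Fix the piece of $\sigma$ used by every unit at every word of $V_h$. There are at most $q^{mU}$ choices.

For each $v\in V_T$, consider all ways of assigning pieces to the units at those prefixes of $v$, including $v$, which have length at least $h$. There are at most $q^{U(T-h)}$ ways. Each turns the $\psi_j$ and the arguments of the units at $v$ into polynomials in $z$ of degree at most $d^{UT}$. Collect the former, and the differences between the latter and the breakpoints of $\sigma$. Altogether these are at most $P=2^T(qU+3)q^{U(T-h)}$ polynomials.

If $z$ conforms to the fixed choice on $V_h$, their signs determine all pieces actually used, by induction along each path and over the units. They therefore determine the signs of the $\psi_j$. By (1), $\Pi\le q^{mU}(8ed^{UT}P)^m$. □

**Lemma 4** *Let $\sigma$ be $\mathrm{sgd}$, or piecewise polynomial and not affine. For $A\ge1$ and $0<\eta<1$ there is a network $\rho$ which is continuous on $[-A,1/4]$ and on $[3/4,A]$, and is within $\eta$ of $0$ on the first interval and of $1$ on the second. If $\sigma$ is not a polynomial, $\rho$ has depth one and size independent of $A$ and $\eta$. If $\sigma$ is a polynomial, a network of depth one computes $x^2$.*

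**Proof:** For the sigmoid take $\mathrm{sgd}(4\ln(1/\eta)(x-1/2))$.

If $\sigma$ is a polynomial, one of its iterated finite differences has degree exactly two. Subtracting the affine part and scaling gives $x^2$. Hence networks compute all polynomials, and the Weierstrass theorem supplies $\rho$.

Otherwise two different polynomials $P_-,P_+$ meet at a breakpoint $a$. Choose $k\ge0$ with $P_-^{(k)}(a)\ne P_+^{(k)}(a)$, and put $\delta=1/(8k+8)$. As $t\downarrow0$, the function
$$(t\delta)^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\,\sigma\big(a+t(x-\tfrac12+j\delta)\big)$$
is eventually a polynomial on each of the two intervals. It converges uniformly on them to $P_-^{(k)}(a)$ and $P_+^{(k)}(a)$, respectively. An affine normalization gives $\rho$. □

In the next construction the first half of a path selects one coordinate of the code. The following $\Theta(T)$ levels all use the same units to search through the bits stored in that coordinate.

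**Lemma 5** *For $\sigma$ as in Lemma 4 there is a reader for $V_T$ of size $O(\sqrt{2^T/T})$. For $\mathrm{sgd}$, its fan-in, its weights and the entries of its codes are bounded by an absolute constant.*

**Proof:** Take $\rho$ with $A=3$ and $\eta=1/16$, and let every number in $I_b$ represent the bit $b$. Then $\rho(2-x-y)$ computes NAND. So Boolean circuits cost $O(1)$ units per gate, and errors do not accumulate.

Let $\iota$ be the identity. For the sigmoid use instead $\iota(x)=4C(\mathrm{sgd}(x/C)-1/2)$, with a constant $C$ such that $|\iota(x)-x|\le1/32$ on $I_0\cup I_1$. The map
$$\varphi(x)=\tfrac12+20(\iota(x)-\rho(x))$$
is continuous on $I_b$, at most $-1/8$ at its left end, and at least $9/8$ at its right end. Hence $\varphi$ has a fixed point $x^*\in I_0$, and $\varphi(I_b)\supset I_0\cup I_1$. By backward induction, every finite string $b_0b_1\ldots$ is *stored* by some $\xi$, in the sense that $\varphi^j(\xi)\in I_{b_j}$ for all its indices $j$.

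Choose an integer $s$ with $T/8<2^s\le T/4$, and put
$$h=\lfloor(T-s)/2\rfloor,\qquad c=h+s,\qquad c'=c+2^s,\qquad K=2^{T-c}.$$
Both $2^h$ and $K$ are $O(\sqrt{2^T/T})$. Moreover $c'<T$ and $2^{c'-h}\le K$.

The state contains the current word $v$, kept behind a marker bit in a shift register of length $T+1$. It also contains a buffer of $K$ bits, initially zero, and coordinates $x_w$ ($|w|\le h$), $y_w$ ($|w|<h$) and $r$. The map $\mathrm{dec}_i$ performs
$$x_w\leftarrow x_{iw},\qquad y_w\leftarrow y_{iw},\qquad r\leftarrow\varphi^{2K}(r+x_\varnothing),$$
where missing coordinates count as $0$. Call the intermediate values $\varphi^j(r+x_\varnothing)$, $0\le j<2K$, the *window*.

Given $f$, start with $y_w=f(w)$ and $r=x^*$. Put $x_u=\xi_u-x^*$ for $|u|=h$, with $\xi_u$ chosen below, and let all other $x_w$ be $0$. At a word $v$ of length less than $h$ we have $y_\varnothing=f(v)$, and all window entries equal $x^*$. At a word of length $h+j$ with prefix $u$, the window shows bits $2Kj,\ldots,2K(j+1)-1$ of $\xi_u$. For each $u$ we may thus prescribe the windows at all lengths from $h$ to $T-1$. We do so as follows, filling unused places with zeros.

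- At length $l$ with $h\le l<c'$, the first half lists $f(uw)$ for all $w$ of length $l-h$.
- Number the words $p$ of length $s$ by $\nu(p)\in\{0,\ldots,2^s-1\}$. At length $c+\nu(p)$, the second half lists $f(upw)$ for all $w\in V_{T-c}$.

A Boolean circuit copies the second half into the buffer when $v$ begins with $up$ and $|v|=c+\nu(p)$. Otherwise it preserves the buffer. It outputs $y_\varnothing$ if $|v|<h$, the appropriate entry of the first half if $h\le|v|<c'$, and the appropriate entry of the buffer if $|v|\ge c'$. In each case the output represents $f(v)$.

Copying and selection take $O(K)$ gates. The conditions and indices are computed from $v$ by $T^{O(1)}$ gates. The size is therefore $O(2^h+K)$. For the sigmoid, each neuron has boundedly many inputs, with weights from a fixed finite set, and the codes lie in $[-2,2]^m$. □

**Proof of Theorem 2:** Write $S=\sqrt{2^T/T}$. In (b), let $\lambda=1$ for arbitrary $F$ and $\lambda=\kappa$ for half-spaces.

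*Lower bounds.* We may assume $N=O(S)$, so the last term in Lemma 3 is $o(2^T)$. Take $\psi_1=\mathrm{dec}_0-1/2$. The complete trees of height $T$ give $\log\Pi\ge2^T-1$. Hence $2^T=O(N^2T)$, which together with Lemma 5 proves (a).

If $F$ is a half-space, let $\psi_2,\psi_3$ be its defining affine function composed with $\mathrm{dec}_1,\mathrm{dec}_2$. The signs then determine each nonempty tree, so $\Pi\ge n_T-1$. For the ReLU we have $q=2$ and $d=1$, and in both cases
$$(\lambda-o(1))2^T\le mU(T-\log m+2).$$
Since $U=O(S)$, this forces $\log m\ge T/2-O(\log T)$. As $mU\le(U+2m)^2/8$, the right side is at most $(1+o(1))N^2T/16$. Thus $N\ge(4\sqrt\lambda-o(1))S$.

*A memory with one unit per bit.* For $x\in[0,1]$ and $\alpha\in\{0,1\}$, the product $\alpha x=(x+\alpha-1)_+$ costs one unit. In particular, Boolean circuits can be evaluated exactly. Put
$$\tau(x)=3x-6(x-\tfrac12)_+,\qquad\theta(x)=(3x-1)_+-(3x-2)_+.$$
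The map $\tau$ costs one unit, fixes $0$, and maps both $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. A finite string is now stored by a number whose orbit visits these two intervals as the bits prescribe and then stays at $0$. The function $\theta$ recovers the bits.

Suppose $J$ coordinates hold numbers $\xi_1,\ldots,\xi_J$, each of which stores $kR$ blocks of $W$ bits. Add coordinates $r,\ell\in[0,1]$ with the updates
$$\tilde r=\alpha_0r+\sum_{j=1}^J\alpha_j\xi_j,\qquad r\leftarrow\tau^{kW}(\tilde r),\qquad\ell\leftarrow\alpha'_k\ell+\sum_{j=0}^{k-1}\alpha'_j\tau^{jW}(\tilde r).$$
Exactly one control bit $\alpha_j$ and exactly one $\alpha'_j$ equal $1$. To *request* a block, load the number containing it into $\tilde r$. Then $k$ blocks pass per level, and when the requested block passes, the corresponding iterate is saved in $\ell$. Its bits are available as $\theta(\tau^j(\ell))$, $j<W$, once $R$ levels have elapsed. This memory has $kW+O(J+k+W)$ units, including those which convert binary indices into control bits.

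*Upper bound in (b).* Put
$$g=\lfloor\log\log T\rfloor,\qquad c=\lceil T/2+\log T\rceil,\qquad h=c-\lceil3\log T\rceil,\qquad R=T-g-c.$$
The words of $V_{T-g}$ are served by three readers from Lemma 5, of size $O(2^{-g/2}S)=o(S)$. Their outputs are passed through $\theta$, which takes values in $[0,1]$, and are multiplied by the bit indicating $|v|<T-g$.

Describe each subtree at a position of length $T-g$ by $\beta$ bits. If $F$ must be a half-space, number the possible subtrees and take $\beta=\lceil\log n_g\rceil$. Otherwise list only the labels, with zeros for missing nodes, and take $\beta=2^g$. In both cases $\beta=(\lambda+o(1))2^g=O(\log T)$. The descriptions below one word of length $c$ form a block of
$$W=\beta2^R=(\lambda+o(1))2^{T-c}=\Theta(S/\sqrt T)$$
bits. Let
$$k=\lceil2\sqrt\lambda\,S/W\rceil=\Theta(T^{1/2}),\qquad J=\lceil2^{c-h}/(kR)\rceil=\Theta(T^{3/2}).$$
For each $u$ of length $h$, store the $2^{c-h}$ blocks below $u$ in coordinates $x_{u,1},\ldots,x_{u,J}$. The map $\mathrm{dec}_i$ performs
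$$x_{wb,j}\leftarrow x_{iw,j}\qquad(|w|=h-1,\ b\in\{1,2\}),$$
which needs no units. At a word $v$ of length $h$, every $x_{u,j}$ holds the initial value of $x_{v,j}$. At this moment $J$ products with a control bit save these values in the coordinates $\xi_j$ of a single memory. All coordinates of this memory start at $0$.

At length $c$ the relevant block is requested, and from length $c+R=T-g$ on it is available. The control bits depend only on $|v|$ and $O(\log T)$ letters of $v$, which is again kept in a shift register. They cost $T^{O(1)}$ gates. A further $O(W)$ gates select the description of the current subtree. The label, and in the half-space case the presence of each child, are then functions of $O(\log T)$ bits and cost $T^{O(1)}$ gates.

In the half-space case, $F$ is obtained as in Section 2. In the other case add two coordinates. One constantly holds an index of the tree, and the other encodes $v$ through $p\leftarrow2p+i$, starting at $0$. Let $F$ consist of the states in which the encoded word is not a node of the indexed tree.

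Since $k,J\to\infty$ and $R\sim T/2$, we obtain
$$U=kW+o(S)\sim2\sqrt\lambda\,S,\qquad m=2^hJ+o(S)\sim\frac{2^cW}{kW\cdot R}\sim\sqrt\lambda\,S.$$
Therefore $N=U+2m+1\sim4\sqrt\lambda\,S$. □

The same memory can follow pointers. This shows that the number of nodes, rather than the height, governs the size of a decoder.

**Theorem 6** *The smallest ReLU decoder for all trees with at most $n$ nodes has size $\Theta(\sqrt{n/\log n})$.*

**Proof:** The lower bound is Theorem 2 with $T=\lfloor\log n\rfloor$. For the upper bound let $R=\lfloor\delta\log n\rfloor$, with a small constant $\delta>0$. Given a nonempty tree, some residue class modulo $R$ contains the depths of at most $n/R$ nodes. Put a path of fewer than $R$ dummy nodes above the root so that this class becomes $0$. A code for the extended tree yields one for the original by decoding along this path. Mark the at most $n/R+1$ nodes whose depth is divisible by $R$.

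The *fragment* of a marked node $v$ lists $v$ and its descendants at distance less than $R$ in preorder. It uses three bits per node, for the label and the presence of the children, and ends with a pointer of $2\lceil\log n\rceil$ bits. Fragments are self-delimiting. The *record* of $v$ concatenates, from left to right, the fragments of its descendants at distance $R$. The pointer in the fragment of $v$ will locate this record.

The records have total length $O(n)$, and each has length at most $4^{R+1}$. Greedy packing puts them, unsplit, into $O(n/W)$ blocks of $W=2\cdot4^{R+1}$ bits. With $k=\lceil\sqrt{n/\log n}/W\rceil$, these blocks fit into a memory of $J=O(\sqrt{n/\log n})$ numbers, which are passed unchanged to both children. For large $n$, a pointer has room for the indices of the number and the block, and for the offset.

The state also holds the current fragment and the path since the last marked node. These determine the label and the presence of the children. At each marked node the block containing its record is requested. It is available at the next marked node, where a circuit extracts the new fragment and issues the next request. The code is initialized as if the root had just been reached along a path from a marked node whose record is the root's fragment.

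These operations take polynomial time on $O(W)$ bits. They thus need $W^{O(1)}$ gates, which is $O(n^{1/3})$ for small $\delta$. The memory has size $O(\sqrt{n/\log n})$. □

## 4. Decoding with restricted depth

The above networks are deep, whereas the RAAM and the LRAAM are shallow. For shallow decoders the exponent is $T$ rather than $T/2$.

**Theorem 7** *Fix $\varepsilon>0$, let $1\le L\le2^{(1/2-\varepsilon)T}$, and let $\sigma$ be piecewise polynomial.*

*(a) If $\sigma$ is affine, then $N_\sigma(T,L)=\Theta(2^T)$.*

*(b) If $\sigma$ is a polynomial of degree at least two, then $N_\sigma(T,L)=\Theta(2^T/(LT))$.*

*(c) Otherwise $N_\sigma(T,L)=O(2^T/(LT^2))$. This is the exact order if $\sigma$ is piecewise affine or $L$ is bounded.*

*The upper bound in (c) also holds for $\mathrm{sgd}$, with weights and codes bounded by $2^{O(T)}$.*

**Proof:** In (a), the affine map $z\mapsto(\mathrm{dec}_0(z(v))-1/2)_{v\in V_T}$ meets every open orthant. Its image lies in no hyperplane, so $m\ge2^T-1$. Conversely, the updates $y_w\leftarrow y_{iw}$, $w\in V_T$, with output $y_\varnothing$ form a reader.

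*Lower bounds.* Assume $N\le2^T$. In (b) the labels are polynomials in $z$ of degree at most $d^{LT}$, so (1) gives $2^T=O(mLT)$.

In (c) we follow [2] and arrange the units at all words of $V_T$ in $LT$ layers. On a set of codes which use the same pieces in all earlier layers, the arguments in the next layer are polynomials of degree at most $d^{LT}$. By (1), their comparisons with the breakpoints split this set into at most $(8ed^{LT}qN2^T)^m$ parts. One more splitting fixes the labels. Hence
$$2^T-1\le m(LT+1)\big(LT\log d+2T+\log(8eq)\big).\tag{2}$$
The right side is $O(mLT^2)$ if $d=1$ or $L$ is bounded.

*Upper bounds.* Let $\eta=1/(8T)$ and $X=[-2^T,2^T]$. For $a\le T$, an *$a$-digit stage* is a network $x\mapsto(x',b_1,\ldots,b_a)$ of depth one and size $O(2^a)$ with the following property. For any target in $X$ and any $a$ bits, some $x\in X$ makes $x'$ equal to the target and puts the $b_j$ within $\eta$ of these bits.

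For polynomial $\sigma$, a one-digit stage is given by $b_1=x$ and $x'=2^{T+1}x(1-x)/\eta$. Indeed, $x'$ covers $X$ on each of $[-\eta,\eta]$ and $[1-\eta,1+\eta]$.

For the other activations take $\rho$ from Lemma 4 with $A=2^T$ and accuracy $\eta2^{-a}$. Let $x$ be within $1/4$ of an integer $\nu\in[0,2^a)$. The values $\rho(x-l+1)$, $1\le l<2^a$, approximate the indicators of $l\le\nu$. Combining them with coefficients in $\{0,\pm1\}$ gives the binary digits of $\nu$, and an approximation $\hat\nu$ of $\nu$, each with error at most $\eta$. The function $x'=2^{T+3}(x-\hat\nu)$ is continuous on $[\nu-1/4,\nu+1/4]$ and covers $X$ there. So stages exist for every $a\le T$.

Put $j_0=\lceil\log L\rceil$. For $j\le j_0$ let $E_j$ be the identity on $\mathbb R$. For $j>j_0$ let $E_j$ apply $L$ stages in succession and pass on all earlier digits. These stages have $a=1$ for polynomial $\sigma$ and $a=\lceil(j-j_0)/2\rceil$ otherwise. For $j>j_0$ the size of $E_j$ is $O(L2^{(j-j_0)/2})$. Thus, for $h\le T$,
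$$\sum_{j=1}^h2^{h-j}\,\mathrm{size}(E_j)=O(2^h).\tag{3}$$

Let $h$ be least with $2^h\ge2^T/(\varepsilon LT)$ in the polynomial case, and with $2^h\ge2^{T+2}/(\varepsilon^2LT^2)$ otherwise. For large $T$ we have $T/2\le h<T$ and $h-j_0\ge\varepsilon T$. The map $E_h\circ\cdots\circ E_1$ produces at least $L(h-j_0)$ or $L(h-j_0)^2/4$ digits, respectively, hence at least $2^{T-h}$. Index some of them by $V_{T-h}$. By backward induction over the stages, every table $f'$ on $V_{T-h}$ has an input $\xi(f')$ for which these digits are within $\eta$ of $f'$.

The reader has scalar coordinates $y_w$, $w\in V_h$, and vector coordinates $x_w$, $1\le|w|\le h$. Its output is $y_\varnothing$. With missing terms read as $0$, the map $\mathrm{dec}_i$ performs
$$y_w\leftarrow y_{iw}+E_h(x_i)_w,\qquad x_w\leftarrow\begin{cases}E_{h-|w|}(x_{iw})&\text{if }|w|<h,\\ \xi(0)&\text{if }|w|=h.\end{cases}$$
It uses $2^{h-j+1}$ copies of $E_j$. Its depth is therefore at most $L$, and its size is $O(2^h)$ by (3).

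Given $f$, start with $y_w=f(w)$, with $x_u=\xi(f(u\,\cdot))$ for $|u|=h$, and with $x_w=E_{h-|w|}\circ\cdots\circ E_1(\xi(0))$ for $|w|<h$. Along a path beginning with $u$, the vector added to $y$ in step $h$ is within $\eta$ of $f(u\,\cdot)$. In every other step it is within $\eta$ of zero. Since $V_{T-h}\subset V_h$, the output at each $v\in V_T$ differs from $f(v)$ by at most $T\eta=1/8$. For the sigmoid, all weights and initial values in this construction are $2^{O(T)}$. □

Note that depth helps a ReLU decoder only through connections which skip layers. Without them, all labels depend only on the values at the root of the narrowest hidden layer, which has at most $N/L$ units. Then (2) holds with $N/L$ in place of $m$ and gives $N=\Omega(2^T/T^2)$ at every depth. One hidden layer attains this order, since $x=x_+-(-x)_+$ removes its shortcuts.

## 5. Decoding with sigmoidal networks

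We say that a network has **weight bound** $B\ge2$ if the moduli of the incoming weights of each neuron sum to at most $B$. Biases are unrestricted.

**Theorem 8** *We have $N_{\mathrm{sgd}}(T)=O(\sqrt{2^T/T})$ and $N_{\mathrm{sgd}}(T,1)=O(2^T/T^2)$. Conversely, let a sigmoidal decoder of size $N$, depth at most $L$ with $1\le L\le N$, and weight bound $B$ have codes of margin $\gamma\le1/2$ for all trees of height at most $T$.*

*(a) Then $2^T=O\big(N^2T\,(T+\log\log(B/\gamma))\big)$. For bounded $L$, moreover, $2^T=O\big(NT^2(\log T+\log\log(B/\gamma))\big)$.*

*(b) If the codes lie in $[-B,B]^m$, then $2^T=O\big(N\,(LT\log B+\log\log(2/\gamma))\big)$.*

**Proof:** The upper bounds follow from Lemma 5 and Theorem 7. For the converse assume $N\le2^T$. Every label is computed through at most $D=(L+1)T$ layers of neurons. On the strip $|\mathrm{Im}\,\zeta|\le1$ the sigmoid is holomorphic, and
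$$|\mathrm{sgd}'(\zeta)|=\frac1{4|\cosh(\zeta/2)|^2}\le\frac1{4\cos^2(1/2)}<1.$$

(a) Put $k=\lceil D\log B+\log(1/\gamma)\rceil+2$. On each of the $2k$ unit intervals of $[-k,k]$, replace the sigmoid by its Taylor polynomial of degree $k$ at the midpoint. Outside, replace it by $0$ and $1$. Since $|\mathrm{sgd}|\le2$ on the strip, Cauchy's estimates bound the error by $2^{1-k}$.

An error of at most $\Delta$ in all earlier layers causes an error of at most $B\Delta+2^{1-k}$ in the next. So the labels change by at most $2^{1-k}B^D<\gamma$, and the new network still realizes all $2^{2^T-1}$ labelings of $V_T$. Apply Lemma 3 and the count (2) with $q=2k+2$ and $d=k$. They give $2^T=O(N^2T\log k)$ and, for bounded $L$, $2^T=O(NT^2\log k)$. Finally, $\log k=O(\log(LT)+\log\log(B/\gamma))$ and $\log L\le T$.

(b) Put $r=B^{-D}$, and move a real vector $z$ by a complex vector of maximum norm at most $r$. By induction, the arguments and values in layer $j$ move by at most $B^jr\le1$. So each label function is holomorphic on this polydisc and differs there by at most $1$ from its value at $z$.

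By Cauchy's estimates along complex lines, its homogeneous Taylor part of degree $j\ge1$ has modulus at most $2^{-j}$ on the cube of side $r$ centered at $z$. Truncation at degree $k=\lceil\log(2/\gamma)\rceil$ thus causes an error less than $\gamma$. Covering $[-B,B]^m$ by $\lceil2B/r\rceil^m$ such cubes and applying (1) in each, we get
$$2^T-1\le m\log\big(\lceil2B^{D+1}\rceil\cdot8ek2^T\big).\qquad\square$$

Hence, at margin $3/8$ and with a sufficiently large constant bound on weights and codes, the optimal size is $\Theta(\sqrt{2^T/T})$. At bounded depth and with the bound $2^{CT}$, for a large constant $C$, it is $\Theta(2^T/T^2)$. By (a), a decoder of size $2^{(1/2-\varepsilon)T}$ would need $B/\gamma\ge2^{2^{2^{\varepsilon T}}}$, however its codes are chosen.

Without any condition on $B/\gamma$ we do not improve the exponent $T/4$, which rests on [8]. An improvement would have consequences in circuit complexity. A sigmoidal circuit with $s$ gates which selects one of $n=2^T$ data bits yields a reader of size $O(s+T)$: the state holds the address and the contribution of the data to each gate, and the output is rescaled and passed through $\rho$. A larger exponent would thus improve Koiran's $\Omega(n^{1/4})$ bound for selection [9], which is reported in [11] as the best known for unrestricted sigmoidal circuits.

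## 6. Conclusion

The exponential lower bound of [4] has been replaced by the exact order of growth for all piecewise polynomial activations, both at arbitrary and at bounded depth. For the ReLU at arbitrary depth we have an asymptotic formula. Reusing the network along a path saves a factor of order $\sqrt T$ over a separate lookup at each node, and no more. The optimal decoders store long bit strings in single real numbers, so they describe what can be represented rather than what can be trained or computed at low precision. It remains open whether triply exponential weights or inverse margins allow sigmoidal decoders with an exponent below $T/2$.
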